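# ON THE CONTINUOUS LOSSES FOR WHICH ROBBINS' MINIMAX CONJECTURE HOLDS

Claude

*Autonomous unpublished manuscript*

A random probability Θ, of which only the first N moments are known, is estimated from a binomial (N, Θ) observation. For squared error, Robbins conjectured and Joshi proved that the ratio of the minimax risk to the Bayes risk tends to one uniformly in the distribution of Θ. We ask which other losses have this property. Let the loss be a continuous function $\ell$ of the error, zero at the origin and positive elsewhere. The property holds if and only if $\ell(u)\sim cu^{2k}$ as $u\to0$, for some $c>0$ and positive integer $k$. Under absolute error the ratio is unbounded for every N. When $\ell(u)\sim cu^{2k}$, the ratio is bounded exactly for $N\ge4k$, and the Nth root of its largest excess over one has upper limit $\frac12(1+e^{-2\sigma})$, where $\sigma$ measures the region in which $\ell$ is analytic.

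**1. Introduction.** This paper concerns the part played by the loss function in a minimax problem studied by Skibinsky [6] and Joshi [3]. The random variable Θ has a distribution $P$ on $[0,1]$. Given $\Theta=\theta$, the observation $X$ takes the value $j$ with probability

$$b_j(\theta)=\binom Nj\theta^j(1-\theta)^{N-j},\qquad j=0,1,\dots,N.\tag{1}$$

An estimate is a vector $t=(t_0,\dots,t_N)\in[0,1]^{N+1}$, where $t_j$ is the value announced when $X=j$. Announcing $a$ incurs the loss $L(\theta,a)$, also written $L_a(\theta)$. The following is in force in the whole paper.

ASSUMPTION 1.1. $L$ is continuous on $[0,1]^2$, is zero when $\theta=a$, and is positive otherwise.

The risk function of $t$, its average risk and the Bayes risk are

$$\rho_t=\sum_{j=0}^Nb_jL_{t_j},\qquad R_N(t,P)=\int\rho_t\,dP,\qquad R_N(P)=\min_tR_N(t,P).\tag{2}$$

Write $Q\sim P$ if $Q$ and $P$ have the same moments of orders $0,1,\dots,N$. Equivalently, they give $X$ the same distribution, so that no amount of empirical Bayes data can tell them apart. The minimax risk for known moments and its excess over the Bayes risk are

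$$V_N(P)=\inf_t\sup_{Q\sim P}R_N(t,Q),\qquad W_N(P)=V_N(P)-R_N(P).\tag{3}$$

With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, put

$$\Lambda_N=\sup_P\,W_N(P)/R_N(P).\tag{4}$$

For squared error, Skibinsky [6] showed that $W_N(P)\le2^{-N}$ and recorded Robbins' conjecture that $\Lambda_N\to0$. Joshi [3] proved it, with $\Lambda_N=O(N^{-1/2})$. He also showed that $\Lambda_N$, which is infinite for $N=1,2$, is finite for $N\ge5$, and he left $N=3,4$ open. Recently Li and Yang [5] found the exponential rate of a related additive regret, again for squared error; for the ratio (4) they quote Joshi's bound.

These results for the binomial problem rest on a special feature of squared error, namely that the risk involves only one unknown moment. Under other losses it may involve all of them. We therefore ask: *for which losses is Robbins' conjecture true?*

The answer is expressed through polynomial approximation in relative error. Let $\Pi_n$ be the space of real polynomials of degree at most $n$. Let $A_n\in[0,\infty]$ be the infimum of those $A\ge0$ such that, for every $a\in[0,1]$, some $p\in\Pi_n$ satisfies

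$$p\le L_a\le(1+A)p\quad\text{on }[0,1].\tag{5}$$

The sequence $A_n$ is nonincreasing, and its definition involves neither a prior nor an observation.

THEOREM 1. *We have $\Lambda_N\ge A_N$ for every $N$. If some $A_n$ is finite, then for all sufficiently large $N$,*

$$\Lambda_N\le A_{N-\lceil N^{4/5}\rceil}+\exp(-\tfrac13N^{3/5}).\tag{6}$$

*In all cases, therefore, $\lim\Lambda_N=\lim A_n$.*

The remaining theorems concern losses of the form $L(\theta,a)=\ell(\theta-a)$. For a positive integer $k$, say that $\ell$ *has order* $2k$ if $\ell(u)/u^{2k}$ stays bounded away from $0$ and $\infty$ as $u\to0$.

THEOREM 2. *Let $L(\theta,a)=\ell(\theta-a)$. If there is no $k$ for which $\ell$ has order $2k$, then $\Lambda_N=\infty$ for every $N$. If $\ell$ has order $2k$, then*

$$\lim_{N\to\infty}(1+\Lambda_N)=\frac{\limsup_{u\to0}\ell(u)/u^{2k}}{\liminf_{u\to0}\ell(u)/u^{2k}}.\tag{7}$$

*Thus $\Lambda_N\to0$ if and only if $\ell(u)/u^{2k}$ has a finite positive limit at $0$ for some $k$.*

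In particular, for the loss $|\theta-a|^p$ the conjecture holds when $p$ is an even integer, and for every other $p>0$ the ratio is unbounded at each sample size.

To describe geometric convergence, define for $s>0$

$$\mathscr E_s=\{z\in\mathbb C:|z|+|1-z|<\cosh s\},\qquad\mathscr D_s=\{z-a:z\in\mathscr E_s,\ 0\le a\le1\}.\tag{8}$$

Let $\sigma\in[0,\infty]$ be the supremum of those $s$ for which $\ell$ extends holomorphically to $\mathscr D_s$, with $\sigma=0$ if there are none.

THEOREM 3. *If $L(\theta,a)=\ell(\theta-a)$ and $\ell$ has order $2k$, then*

$$\limsup_{N\to\infty}\Lambda_N^{1/N}=\tfrac12(1+e^{-2\sigma}).\tag{9}$$

*If $\ell$ is entire, the limit exists and equals $\frac12$.*

THEOREM 4. *If $L(\theta,a)=\ell(\theta-a)$ and $\ell$ has order $2k$, then $\Lambda_N$ is finite if and only if $N\ge4k$.*

For squared error, the last two theorems replace $O(N^{-1/2})$ by $2^{-N+o(N)}$ and decide Joshi's open cases: the ratio is unbounded for $N=3$ and bounded for $N=4$.

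We know of no earlier study of (4) for other losses, but several of our tools are familiar. The duality between moment problems and polynomial approximation is classical [4]. Its additive form is used for minimax lower bounds by Cai and Low [1], and for binomial mixtures by Ye [10]. Cristi, Russo and Zhang [2] use moment-matched distributions on the half-line to obtain unbounded multiplicative gaps in inventory and pricing problems. The Bernstein coefficients of Chebyshev polynomials, which enter in Section 5, were estimated and applied to binomial mixtures by Vinayak, Kong, Valiant and Kakade [9].

**2. Lower bound for $\Lambda_N$.** The plan of the proofs is as follows. Adding the same heavy atom to two priors preserves the equality of their moments and forces the Bayes estimate to take prescribed values. By duality, the risk function of a forced estimate must be close to $\Pi_N$ in relative error. This gives the lower bounds. In Section 3 we show that every risk function dominates a polynomial of degree $O(N^{1/2})$ that is not too small. Interpolating at the zeros of that polynomial turns absolute errors into relative errors, and this gives the upper bounds. Sections 4, 5 and 6 prove Theorems 2, 3 and 4.

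Throughout, $M=\max L$, and $\delta_a$ is the unit mass at $a$. The letters $c$ and $C$ in estimates denote positive constants depending only on the loss; $C_s$ may also depend on $s$.

In this section $N$ is fixed and $\gamma=1+\Lambda_N$ is assumed finite. If $Q\sim P$, then $R_N(Q)\le V_N(P)$, so

$$R_N(Q)\le\gamma R_N(P)\qquad\text{whenever }Q\sim P.\tag{10}$$

By homogeneity, (10) holds for finite positive measures of any total mass. The minimization in (2) is coordinatewise:

$$R_N(P)=\sum_{j=0}^N\min_{0\le x\le1}\int b_jL_x\,dP.\tag{11}$$

Let $0<a<1$. Replacing $P$ by $P+K\delta_a$ adds $Kb_j(a)L(a,x)$ to the $j$th integral in (11). This term vanishes at $x=a$, so every minimizer satisfies $L(a,x)=O(1/K)$ and tends to $a$ as $K\to\infty$. Hence

$$\lim_{K\to\infty}R_N(P+K\delta_a)=\int L_a\,dP.\tag{12}$$

Apply (10) to $Q+K\delta_a\sim P+K\delta_a$. We find that $f=L_a$ satisfies

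$$\int f\,dQ\le\gamma\int f\,dP\qquad\text{whenever }Q\sim P.\tag{13}$$

By continuity this is also true for $a=0$ and $a=1$.

We claim that for any continuous $f\ge0$ satisfying (13), there is $p\in\Pi_N$ with

$$p\le f\le\gamma p\quad\text{on }[0,1].\tag{14}$$

Suppose that for some $\varepsilon>0$ no $p\in\Pi_N$ satisfies $f/\gamma-\varepsilon<p<f+\varepsilon$. Then the affine set of pairs $(f+\varepsilon-p,\ p-f/\gamma+\varepsilon)$ misses the open cone of pairs of strictly positive continuous functions. The Hahn–Banach theorem provides positive measures $P,Q$, not both zero, such that

$$\int(f+\varepsilon-p)\,dP+\int(p-f/\gamma+\varepsilon)\,dQ\le0\qquad\text{for all }p\in\Pi_N.$$

This forces $Q\sim P$, and then $\int f\,dQ>\gamma\int f\,dP$, contrary to (13). So such a polynomial exists for each $\varepsilon$. As $\varepsilon\to0$ these polynomials stay bounded in a finite-dimensional space, and any limit point satisfies (14).

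Taking $f=L_a$ gives $A_N\le\Lambda_N$, the first assertion of Theorem 1.

Later we shall need a second way of forcing the estimate. For $0\le I\le J\le N+1$, let $R^{I,J}(P)$ be the minimum of $R_N(t,P)$ over estimates with $t_j=0$ for $j<I$ and $t_j=1$ for $j\ge J$. Put

$$H_\eta=\eta^{1/2-I}\,\delta_\eta+\eta^{J-N-1/2}\,\delta_{1-\eta}.$$

In the $j$th term of (11), these two atoms receive weights of exact orders $\eta^{j-I+1/2}$ and $\eta^{J-j-1/2}$ as $\eta\to0$. The first weight tends to infinity for $j<I$ and to zero otherwise. The second tends to infinity for $j\ge J$ and to zero otherwise. Since $I\le J$, they never both tend to infinity. The argument for (12) therefore gives $R_N(P+H_\eta)\to R^{I,J}(P)$, and (10) yields

$$R^{I,J}(Q)\le\gamma R^{I,J}(P)\qquad\text{whenever }Q\sim P.\tag{15}$$

**3. Upper bound for $\Lambda_N$.** Suppose that $0<c_1\le c_2$, and that for every estimate $t$ there is $p\in\Pi_N$ with

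$$c_1\rho_t\le p\le c_2\rho_t\quad\text{on }[0,1].\tag{16}$$

Then $R_N(t,Q)\le(c_2/c_1)R_N(t,P)$ for $Q\sim P$. Taking $t$ to be Bayes for $P$ gives $1+\Lambda_N\le c_2/c_1$. All our upper bounds are obtained in this way, and all our lower bounds come from (10). The theorems are therefore unchanged if $V_N(P)$ is replaced by the randomized minimax risk, or by $\sup_{Q\sim P}R_N(Q)$ as in [3].

Assume that $A_d<\infty$ for some $d$. We first show that for each $a$ there is a monic polynomial $w_a$, of degree at most $d$ and with all its zeros in $[0,1]$, such that

$$L_a\ge c\,|w_a|\quad\text{on }[0,1].\tag{17}$$

By (5) there is $p\in\Pi_d$ with $0\le p\le L_a$ and $\max p\ge(2+A_d)^{-1}\max_\theta L_a(\theta)$. The last quantity is bounded away from zero uniformly in $a$. For a complex zero $z$ of $p$, let $x$ be the point of $[0,1]$ nearest to $z$. For $\theta,\theta'\in[0,1]$,

$$|\theta-z|\ge\max(|\theta-x|,|z-x|)\ge\tfrac12|\theta-x|\,(1+|z-x|)\ge\tfrac12|\theta-x|\,|\theta'-z|.$$

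Let $\theta'$ maximize $p$, and multiply over the zeros. This gives (17) with $w_a(\theta)=\prod(\theta-x)$. Note that $|w_a|\le1$ on $[0,1]$.

Since $j$ is a mode of the binomial $(N,j/N)$ distribution,

$$b_j(j/N)\ge1/(N+1).\tag{18}$$

The inequality $\log y\le y-1$ gives, for $0<\theta<1$,

$$\log\frac{b_j(j/N)}{b_j(\theta)}\le\frac{(N\theta-j)^2}{N\theta(1-\theta)}.$$

Put $r=\lceil N^{1/2}\rceil$, and let $S$ be the set of $j\in\{0,\dots,N\}$ for which $j$ or $N-j$ is a multiple of $r$. If $0<\theta\le\frac12$, let $j$ be the largest multiple of $r$ not exceeding $N\theta$. Then $0\le N\theta-j\le\min(r,N\theta)$, so $b_j(\theta)\ge e^{-2r}/(N+1)$. By symmetry, and trivially at the endpoints, every $\theta\in[0,1]$ satisfies this inequality for some $j\in S$.

Given $t$, put $w=\prod_{j\in S}w_{t_j}$. Since $\rho_t\ge b_jL_{t_j}\ge c\,b_j|w|$ for each $j\in S$, we obtain

$$\rho_t\ge e^{-C\sqrt N}\,|w|\quad\text{on }[0,1],\qquad D:=\deg w\le C\sqrt N.\tag{19}$$

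We now use (19) to approximate analytic functions with an error proportional to $\rho_t$. Let $T_n$ be the Chebyshev polynomial of $[0,1]$, so that $T_n(\frac12(1+\cos\phi))=\cos n\phi$. The boundary $\partial\mathscr E_s$ is the ellipse $2z-1=\cosh(s+i\phi)$, whose length is at most $\pi\cosh s$. On it, with $\kappa_s=\frac12(\cosh s-1)\ge s^2/4$,

$$\sum_j|b_j(z)|=\cosh^Ns,\qquad|T_n(z)|\ge\sinh ns,\qquad\operatorname{dist}(z,[0,1])\ge\kappa_s.\tag{20}$$

Let $F$ be holomorphic near the closure of $\mathscr E_s$ and real on $[0,1]$, and let $m>D$. Let $\tilde F\in\Pi_{m-1}$ interpolate $F$ at the $m$ zeros of $\Omega=wT_{m-D}$, counted with multiplicity. Hermite's formula ([8], Chapter 11) states that

$$F(\theta)-\tilde F(\theta)=\frac1{2\pi i}\int_{\partial\mathscr E_s}\frac{\Omega(\theta)}{\Omega(z)}\,\frac{F(z)}{z-\theta}\,dz.$$

As $w$ is monic with its zeros in $[0,1]$, we have $|w(z)|\ge\kappa_s^D$ on the contour. Hence by (19) and (20),

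$$|F-\tilde F|\le\frac{e^{C\sqrt N}\cosh s\,\max_{\partial\mathscr E_s}|F|}{\kappa_s^{D+1}\sinh((m-D)s)}\;\rho_t\quad\text{on }[0,1].\tag{21}$$

To prove (6), take $m=\lceil N^{4/5}\rceil$, $s=N^{-1/5}$ and $F=b_j$. Then

$$\cosh^Ns\le\exp(\tfrac12N^{3/5}),\qquad(m-D)s\ge N^{3/5}-O(N^{3/10}),\qquad\kappa_s^{-D-1}\le\exp O(N^{1/2}\log N).$$

So (21) gives, uniformly in $t$,

$$M\sum_j|b_j-\tilde b_j|\le\varepsilon_N\rho_t,\qquad\varepsilon_N=\exp\{-\tfrac12N^{3/5}+O(N^{1/2}\log N)\}.$$

Let $N-m\ge d$ and $1+A_{N-m}<\gamma\le2+A_d$. Choose $p_j\in\Pi_{N-m}$ with $p_j\le L_{t_j}\le\gamma p_j$, so that $0\le p_j\le M$. The function $\sum b_jp_j$ lies between $\rho_t/\gamma$ and $\rho_t$. Therefore the polynomial $p=\sum\tilde b_jp_j\in\Pi_N$ satisfies

$$(1/\gamma-\varepsilon_N)\rho_t\le p\le(1+\varepsilon_N)\rho_t.$$

By (16), $1+\Lambda_N\le\gamma+C\varepsilon_N$ for large $N$. Letting $\gamma$ decrease to $1+A_{N-m}$ gives (6), and Theorem 1 is proved.

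**4. Limit of $\Lambda_N$.** Let $L(\theta,a)=\ell(\theta-a)$. By Theorem 1 it is enough to examine $A_n$. When $\ell$ has order $2k$, write $h(u)=\ell(u)/u^{2k}$ and let $\omega$ denote the right-hand side of (7).

Suppose that (5) holds for $a=\frac12$. Then $p$ is nonnegative on $[0,1]$, is not identically zero, and vanishes at $\frac12$. The zero has even multiplicity, say $2k$. It follows from (5) that $\ell$ has order $2k$ and that $\omega\le1+A$. Thus a loss with no such order has $A_n=\infty$ for all $n$, while a loss of order $2k$ has $1+A_n\ge\omega$ for all $n$.

Conversely, let $\ell$ have order $2k$, and let $\omega<\gamma'<\gamma$. Choose $\eta>0$ so that $h\le\gamma'h_0$ on $0<|u|\le\eta$, where $h_0>0$ is the infimum of $h$ on that set. Define

$$g(0)=h_0,\qquad g(u)=h_0+\min(1,|u|/\eta)\,(h(u)-h_0)\quad(u\ne0).$$

Then $g$ is continuous and positive on $[-1,1]$, and $g\le h\le\gamma'g$ for $u\ne0$. By Weierstrass' theorem there is a polynomial $v$ with $v\le g\le(\gamma/\gamma')v$. For every $a$, the polynomial $(\theta-a)^{2k}v(\theta-a)$ satisfies (5) with $1+A=\gamma$. Hence $1+A_n\to\omega$, which proves Theorem 2.

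For instance, if squared errors of one sign cost $\tau>1$ times as much as those of the other sign, then $\Lambda_N\to\tau-1$.

Theorem 1 also gives rates. It is immediate from (5) that, in the uniform norm on $[0,1]$,

$$\operatorname{dist}(L_a,\Pi_n)\le MA_n.\tag{22}$$

Consider Huber's loss $\ell(u)=u^2-(|u|-u_0)_+^2$, with $0<u_0<1$. Here $h$ is positive and has a Lipschitz derivative, so Jackson's theorem approximates it within $O(n^{-2})$, and $A_n=O(n^{-2})$. On the other hand, $L_0$ differs from $-\frac12(\theta-u_0)|\theta-u_0|$ by a quadratic, and the distance of $x|x|$ from $\Pi_n$ on $[-1,1]$ is of exact order $n^{-2}$ ([7], Chapter 7). By (22) and Theorem 1, $\Lambda_N$ is of exact order $N^{-2}$ for this loss.

Two further examples show the use of Theorem 1 for losses that are not functions of $\theta-a$. Suppose first that $L=(\theta-a)^2H(\theta,a)$, with $H$ continuous and positive on $[0,1]^2$. Weierstrass' theorem in two variables gives $A_n\to0$, so the conjecture holds. This covers every Bregman loss whose generator has a continuous positive second derivative on $[0,1]$.

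For $L=(\theta^{1/2}-a^{1/2})^2$, however, $\Lambda_N=\infty$ for every $N$. Otherwise put $\theta=ax$ in (5), divide by $a$, and let $a\to0$ along a subsequence. We obtain a polynomial $v$ with $v\le(x^{1/2}-1)^2\le(1+A)v$ on $[0,\infty)$. It would be nonzero, of degree at most one, and have a double zero at $x=1$, which is impossible.

**5. Geometric rate of $\Lambda_N$.** In this section $L(\theta,a)=\ell(\theta-a)$, where $\ell$ has order $2k$. Put

$$q_s=e^{-s}\cosh s=\tfrac12(1+e^{-2s}),\qquad q_\infty=\tfrac12.$$

We begin with the upper bound in (9). For $\sigma=0$ it follows from Theorem 2. Otherwise fix $0<s<\sigma$. By (20), $|\rho_t|\le C_s\cosh^Ns$ on $\partial\mathscr E_s$ for every $t$. Applying (21) with $F=\rho_t$ and $m=N+1$ gives a polynomial $p\in\Pi_N$ with

$$|\rho_t-p|\le e^{C_s\sqrt N}q_s^N\,\rho_t.$$

By (16), $\limsup\Lambda_N^{1/N}\le q_s$. Now let $s$ increase to $\sigma$.

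The lower bound does not follow from Theorem 1, which together with (22) gives only the smaller rate $e^{-\sigma}$. We shall use (15) to isolate a single outcome $X=j$.

Let $\mu$ be the arcsine law on $[0,1]$, and write $\langle f\rangle_m=\int fT_m\,d\mu$. We use Bernstein's theorems in the following form ([8], Chapter 8). If $f$ is holomorphic with $|f|\le B$ in $\mathscr E_s$, then $|\langle f\rangle_m|\le Be^{-ms}$. Conversely, a continuous $f$ extends holomorphically to $\mathscr E_s$ if either $\langle f\rangle_m$ or $\operatorname{dist}(f,\Pi_m)$ is $O(e^{-ms})$.

Note also that if every $L_a$ extends to $\mathscr E_s$, then $\sigma\ge s$. Indeed, the resulting extensions of $\ell$ are defined on the convex sets $\mathscr E_s-a$, all of which contain $0$. Each agrees near $0$ with the one for $a=\frac12$. So they agree on all intersections and define one function on $\mathscr D_s$.

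Suppose, for a contradiction, that for some $q$ with $0<q<q_\sigma$,

$$\Lambda_N\le q^N\tag{23}$$

for all large $N$. By Theorem 1 and (22), each $L_a$ extends to $\mathscr E_{\log(1/q)}$. This is already a contradiction if $\sigma=0$, so assume $\sigma>0$.

Let $m>N$, let $P\ge\mu$ be a finite measure, and let $t$ attain $R^{I,J}(P)$. The measures $Q_\pm=P\pm T_m\mu$ are positive, and $Q_\pm\sim P$. By (15),

$$\frac{R^{I,J}(P)}{1+\Lambda_N}\le R^{I,J}(Q_\pm)\le R^{I,J}(P)\pm\langle\rho_t\rangle_m.$$

Consequently

$$|\langle\rho_t\rangle_m|\le\Lambda_N\,R^{I,J}(P).\tag{24}$$

Fix $j$ and $m>N$, and put $G(x)=\langle b_jL_x\rangle_m$ for $0\le x\le1$. Let $\eta=e^{-\varepsilon N}$, where $\varepsilon>0$ will be chosen below. Take $c$ with $\ell(u)\ge cu^{2k}$ on $[-1,1]$, and put $K=M/(c\eta^{2k})\ge1$. For $0<a<j/N$, let $t$ be a Bayes estimate for

$$P=\mu+\frac K{b_j(a)}\,\delta_a.$$

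Comparing $t_j$ with the value $a$ in (11) gives $K\ell(a-t_j)\le M$. Hence $|t_j-a|\le\eta$.

Let $t'$ be obtained from $t$ by setting the coordinates with index at least $j$ equal to $1$. Let $t''$ be obtained in the same way from the coordinates with index at least $j+1$. Since minimization is coordinatewise, $t'$ and $t''$ attain $R^{0,j}(P)$ and $R^{0,j+1}(P)$. Because $a<j/N$, we have $b_\nu(a)\le b_j(a)$ for $\nu\ge j$. Using the value $a$ in all free coordinates therefore shows that both minima are at most $M+(N+1)KM$. Moreover

$$\rho_{t''}-\rho_{t'}=b_j\,(L_{t_j}-L_1).$$

Applying (24) twice, we conclude that each $a\in(0,j/N)$ is within $\eta$ of a point $x\in[0,1]$ satisfying

$$|G(x)-G(1)|\le CN\eta^{-2k}q^N.\tag{25}$$

For $a\in(j/N,1)$ we have $b_\nu(a)\le b_j(a)$ for $\nu\le j$. The same argument with $R^{j,N+1}$ and $R^{j+1,N+1}$ then gives (25) with $G(0)$ in place of $G(1)$.

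Any $a\in[0,1]$ lies in the closure of a nonempty one of these two intervals, and such an interval has length at least $1/N$. Once $8\eta<1/N$, that interval contains either both of $a+\eta,\ a+4\eta$ or both of $a-\eta,\ a-4\eta$. We thus obtain two points within $5\eta$ of $a$, and at least $\eta$ apart, at which the values of $G$ differ by at most $2CN\eta^{-2k}q^N$.

For $0<s<\sigma$, Bernstein's coefficient bound and (20) give

$$|G''(x)|=|\langle b_j\,\ell''(\cdot-x)\rangle_m|\le C_s\,e^{-ms}\cosh^Ns\le C_sq_s^N.$$

The mean value theorem now yields

$$|G'(a)|\le2CN\eta^{-2k-1}q^N+5\eta\,C_sq_s^N.$$

Choose $\varepsilon$ so that $e^{(2k+1)\varepsilon}q<q_\sigma$, and then $s<\sigma$ so that $e^{-\varepsilon}q_s<q_\sigma$. Write $f_a(\theta)=\ell'(\theta-a)$. We have shown that there is $\bar q<q_\sigma$ such that, for every sufficiently large $N$ satisfying (23),

$$|\langle b_jf_a\rangle_m|\le\bar q^{\,N}\qquad(0\le a\le1,\quad0\le j\le N,\quad m>N).\tag{26}$$

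It remains to remove the factor $b_j$. For $0\le n\le N$, expand $T_n=\sum_j\beta_jb_j$. We claim that

$$|\beta_j|\le(N+1)e^{N\psi(n/N)},\qquad\psi(\alpha)=\tfrac12\{(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)\}.\tag{27}$$

For real $x,y$ with $x^2=\theta$ and $y^2=1-\theta$, the value $T_n(\theta)$ is the real part of

$$\Phi(x,y)=(x+iy)^{N+n}(x-iy)^{N-n}.$$

So $\binom Nj\beta_j$ is the coefficient of $x^{2j}y^{2N-2j}$ in $\Phi$. For complex $x,y$ with $|x|^2=j/N$ and $|y|^2=1-j/N$, we have $|x+iy|^2+|x-iy|^2=2$. Maximizing under this constraint gives $|\Phi|\le e^{N\psi(n/N)}$. Cauchy's inequality gives $|\beta_j|\,b_j(j/N)\le e^{N\psi(n/N)}$, and (27) follows from (18).

Since $2T_nT_m=T_{m-n}+T_{m+n}$, the bounds (26) and (27) imply

$$\bigl|\langle f_a\rangle_{m-n}+\langle f_a\rangle_{m+n}\bigr|\le2(N+1)^2e^{N\psi(n/N)}\,\bar q^{\,N}\qquad(0\le n\le N<m).\tag{28}$$

Suppose first that $\sigma<\infty$, and put $\alpha=\tanh\sigma$. Then

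$$e^{\psi(\alpha)}=e^{\alpha\sigma}/\cosh\sigma=e^{-(1-\alpha)\sigma}/q_\sigma.$$

For a large integer $\nu$, take

$$N=\lfloor(\nu-1)/(1-\alpha)\rfloor,\qquad n=\lceil\alpha N\rceil,\qquad m=n+\nu.$$

Then $n\le N<m$, and (28) gives, for any $0<s<\sigma$ and uniformly in $a$,

$$|\langle f_a\rangle_\nu|\le(\bar q/q_\sigma)^N\,e^{-\sigma\nu+o(\nu)}+C_s\,e^{-s(\nu+2n)}.$$

Here $N/\nu\to1/(1-\alpha)$ and $(\nu+2n)/\nu\to(1+\alpha)/(1-\alpha)>1$. Taking $s$ close to $\sigma$, we find $\sigma'>\sigma$, independent of $a$, with $\langle f_a\rangle_\nu=O(e^{-\sigma'\nu})$. So every $f_a$, and with it the primitive $L_a$, extends to $\mathscr E_{\sigma'}$. This contradicts the definition of $\sigma$.

Suppose finally that $\sigma=\infty$, so that $\bar q<\frac12$. Fix $\nu\ge1$, and take $n=N$ and $m=N+\nu$. Since $\psi(1)=\log2$, the right-hand side of (28) tends to zero. So does $\langle f_a\rangle_{2N+\nu}$. Hence $\langle f_a\rangle_\nu=0$ for all $\nu\ge1$, and $f_a$ is constant. For $a=\frac12$ this makes $\ell$ affine on $[-\frac12,\frac12]$, contrary to Assumption 1.1. In this case (23) was needed only for infinitely many $N$, so $\liminf\Lambda_N^{1/N}\ge\frac12$. Theorem 3 is proved.

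Thus $\Lambda_N=2^{-N+o(N)}$ for every even power and for the linear-exponential loss $e^{bu}-bu-1$, $b\ne0$. For the smoothed absolute error $\ell(u)=(b^2+u^2)^{1/2}-b$, $b>0$, the branch points $\pm ib$ give $\sinh\sigma=2b$, and therefore

$$\limsup_{N\to\infty}\Lambda_N^{1/N}=1+4b^2-2b(1+4b^2)^{1/2}.$$

This number rises from $\frac12$ to $1$ as $b$ decreases from $\infty$ to $0$.

**6. Boundedness of $W_N(P)/R_N(P)$.** We now prove Theorem 4. Let $\ell$ have order $2k$.

Suppose that $N<4k$, and put $J=\lfloor(N+1)/2\rfloor$. Both $J$ and $N+1-J$ are at most $2k$. The minimum defining $R^{J,J}$ is over a single estimate, whose risk function is

$$\rho(\theta)=\ell(\theta)\sum_{j<J}b_j(\theta)+\ell(\theta-1)\sum_{j\ge J}b_j(\theta).$$

This function is positive on $(0,1)$. It is $O(\theta^J)$ at $0$ and $O((1-\theta)^{N+1-J})$ at $1$. If $\Lambda_N$ were finite, (15) would say that $f=\rho$ satisfies (13). By (14) there would then be a nonzero polynomial in $\Pi_N$ with $N+1$ zeros, counted with multiplicity. Hence $\Lambda_N=\infty$.

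Now let $N\ge4k$. Replacing $\ell$ by $u^{2k}$ changes all risk functions by uniformly bounded factors, so in verifying (16) we may take $\ell(u)=u^{2k}$. Then $\rho_t$ is a nonzero polynomial of degree at most $N+2k$.

It has at most $4k$ zeros in $[0,1]$, counted with multiplicity. Indeed, if it vanishes at an interior point $a$, then all $t_j$ equal $a$ and $\rho_t=(\theta-a)^{2k}$. Otherwise it can vanish only at $0$ and $1$, and each multiplicity is at most $2k$ because

$$\rho_t(\theta)\ge(1-\theta)^N(\theta-t_0)^{2k}+\theta^N(\theta-t_N)^{2k}.$$

The coefficients of $\rho_t$ depend continuously on $t$, which ranges over a compact set. By Rouché's theorem there is therefore $\eta>0$ such that no $\rho_t$ has more than $4k$ complex zeros within distance $\eta$ of $[0,1]$. Factor $\rho_t=pv$, where $p$ carries these zeros, $v$ carries the others, and $v(0)=1$. Both factors are real, and $p\in\Pi_{4k}\subset\Pi_N$. With $B=(1+1/\eta)^{N+2k}$ we have $1/B\le v\le B$ on $[0,1]$. So (16) holds with $c_1=1/B$ and $c_2=B$, and $\Lambda_N$ is finite. This proves Theorem 4.

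For squared error and $N=3$, the unboundedness can be checked directly. Let $P$ put mass $\frac12$ at each of $\eta$ and $1-\eta$. Let $Q$ put mass $4\eta(1-\eta)$ at $\frac12$ and divide the rest equally between $0$ and $1$. Both are symmetric about $\frac12$ and give $\Theta(1-\Theta)$ the same mean, so their first three moments agree. The estimate $(0,0,1,1)$ has risk function $4\theta^2(1-\theta)^2$, whence $R_3(P)\le4\eta^2$. By (11), $R_3(Q)/\eta\to\frac14$ as $\eta\to0$. Thus $W_3(P)/R_3(P)\to\infty$.
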